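# LINEARIZING GEOMETRIC PROGRAMS TERM BY TERM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex program can be attacked by solving a linear relaxation, adding tangents at the solution found, and repeating. This paper treats the variant in which every term of a constraint keeps its own tangents. The number of rounds is bounded by means of the number $m$ of variables instead of the number $n$ of terms.

Let a geometric program be started with $O(\log(n/\varepsilon))$ fixed tangents per term. Then $O(m\log(1/\varepsilon))$ rounds place the computed value between the infimum of the program and the infimum of the program relaxed by the factor $1+\varepsilon$, unless a linear program is first found inconsistent or unbounded. The constant is absolute. No interior point and no bound on the data is needed.

For sums of arbitrary convex Lipschitz functions of affine forms on a polytope, $O(m^2\log^4(2mW/\varepsilon))$ rounds suffice for constraint tolerance $\varepsilon$. Here $W$ bounds the sum, over the terms of a constraint, of Lipschitz constant times range.

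Both bounds hold for every choice among optimal solutions of the linear programs. For the worst choice the first bound is sharp when $\varepsilon\le(36m)^{-4}$, and the exponent 2 in the second cannot be lowered.

## 1. Introduction

Duffin [1] used the inequality of the means to condense a geometric program to a linear program. The weights which preserve the minimum are read off from an optimal point, so they are not known in advance. He pointed to the computational possibilities of condensation but did not analyze them. The question treated here is how many linear programs must be solved when the weights are learned from the linear programs themselves.

The natural procedure condenses at the latest solution and retains the earlier constraints. It was developed by Avriel, Dembo and Passy [2]. In logarithmic variables it is the cutting plane method of Kelley [3] and of Cheney and Goldstein [4]. That method can require a number of rounds exponential in the dimension [5, Section 3.3.2]. The usual theoretical remedies move the point at which the cut is made. Stabilization gives bounds polynomial in $1/\varepsilon$ [6]. Cutting at a center gives bounds of order $m\log(mR/\varepsilon)$, where $R$ depends on the size of the region searched [7].

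Practice has favored another remedy. The solution of the linear program is used as it stands, but each term receives its own variable and its own tangents [8], [9], [10]. This is called here the termwise method. One can bound its rounds by charging each round to some term whose approximation improves, in the manner of Clarkson [11]. Such an argument gives a bound proportional to the number of terms, which says little about a program with many terms and few variables. The object of this paper is to remove the number of terms.

Theorem 1 does this for geometric programs. With $O(\log(n/\varepsilon))$ starting tangents per term, the value is bracketed after $O(m\log(1/\varepsilon))$ rounds. The count does not depend on the exponents, the coefficients, or the numbers of terms and constraints. By Theorem 2, a further $O(m\log((p+1)/\varepsilon))$ rounds with a modified objective give a nearly feasible point with nearly this value. Here $p$ is the number of constraints.

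Theorem 3 allows arbitrary convex Lipschitz functions of affine forms as terms, on a polytope. Sums of hinge, absolute or logistic losses are examples. No starting tangents are needed. After $O(m^2\log^4(2mW/\varepsilon))$ rounds, one more linear program gives a point which violates no constraint by more than $\varepsilon$ and whose objective does not exceed the minimum. The scale $W$ is defined in Section 2. It does not grow with $n$ when the constraints are averages of terms of bounded scale. The proof rests on a fact about points lying between parallel hyperplanes, which is Lemma 4.

Theorems 4a and 4b concern unfavorable choices among optimal solutions. They show that $m\log(1/\varepsilon)$ is the true order for geometric programs when $\varepsilon$ is small, and that $m^2$ is the true power for general terms. Thus the exponential terms of geometric programming really are easier than arbitrary convex terms.

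No earlier bound for this method which is polynomial in $m$ and $\log(1/\varepsilon)$ and free of $n$ is known to the writer. Dong, Jiang, Lee, Padmanabhan and Ye [12] exploit sums by a different algorithm, based on centers and barriers, and count evaluations of single terms. Ben-Tal and Nemirovski [13] and Ye and Xie [14] construct approximations of the exponential in advance rather than by iteration.

Only the number of linear programs is counted, and each is supposed solved exactly. No improvement on the running time of interior point methods is claimed, and the constants have not been made small.

## 2. Definition of the termwise method.

The notation for geometric programs follows [1].

**Primal Program A.** Minimize $g_0(t)$ over positive $t_1,\dots,t_m$ subject to $g_k(t)\le1$ for $k=1,\dots,p$. Here

$$g_k(t)=\sum_{i\in I_k}u_i(t),\qquad u_i(t)=c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}}. \tag{1}$$

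The sets $I_0,\dots,I_p$ partition $\{1,\dots,n\}$, the $c_i$ are positive, and the exponents are real.

The infimum is denoted by $M_A$, and it is $+\infty$ if A is inconsistent. For $0<\theta<1$ the relaxed program $A^\theta$ is obtained by multiplying $g_0,\dots,g_p$ by $\theta$.

Let $x=(x_0,\log t_1,\dots,\log t_m)$. Put $y_i(x)=\log u_i(t)-x_0$ for $i\in I_0$, and $y_i(x)=\log u_i(t)$ otherwise. These functions are affine. Program A amounts to minimizing $x_0$ subject to

$$G_k(x)=\sum_{i\in I_k}e^{y_i(x)}\le1,\qquad k=0,\dots,p. \tag{2}$$

The tangent to the exponential at $s$ is

$$T_s(y)=e^s(1+y-s)\le e^y. \tag{3}$$

**Linear Program $A_S$.** Given finite sets $S_1,\dots,S_n$ of real numbers, minimize $x_0$ over $(x,z)$ subject to

$$z_i\ge0,\qquad z_i\ge T_s(y_i(x))\quad\text{for all } s\in S_i, \tag{4}$$

$$\sum_{i\in I_k}z_i\le1,\qquad k=0,\dots,p. \tag{5}$$

Suppose that $s_i\in S_i$ and that the weights $\epsilon_i=e^{s_i}$, $i\in I_k$, have sum one. Then (4) and (5) give $\sum\epsilon_i(y_i-\log\epsilon_i)\le0$. This is Duffin's condensed constraint. Thus $A_S$ is condensation with the terms kept apart.

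The *termwise method of depth $K$* starts with

$$S_i=\{0,\,-\log2,\,\dots,\,-K\log2\}. \tag{6}$$

In round $j$ it takes any optimal solution $(x^j,z^j)$ of $A_S$ and adjoins $y_i^j=y_i(x^j)$ to $S_i$ for every $i$. By (3),

$$x_0^1\le x_0^2\le\cdots\le\log M_A. \tag{7}$$

The method stops if a linear program is inconsistent, and then A is inconsistent. It also stops if the first linear program is unbounded. In that case there is a direction in which $x_0$ decreases and no $y_i$ increases, so $M_A$ is $0$ or $+\infty$.

The second class of programs has more general terms.

**Ridge Program R.** Minimize a linear function $f_0$ over a polytope $X\subset\mathbb R^m$ subject to

$$F_k(x)=\sum_{i\in I_k}\varphi_i(y_i(x))\le0,\qquad k=1,\dots,p. \tag{8}$$

The sets $I_k$ are finite and disjoint. Each $y_i$ is affine, and each $\varphi_i:\mathbb R\to\mathbb R$ is convex with Lipschitz constant $L_i$.

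An objective of the form (8) is accommodated by one extra variable. Let $\Delta_i$ be the length of the interval $y_i(X)$, and put

$$W=\max_k\sum_{i\in I_k}L_i\Delta_i. \tag{9}$$

The termwise method for R starts at any minimizer $x^1$ of $f_0$ on $X$. After round $l$ it records any supporting line $\ell_i^l$ of $\varphi_i$ at $y_i^l=y_i(x^l)$. In round $j\ge2$ it takes any minimizer $x^j$ of $f_0$ on $X$ subject to

$$\sum_{i\in I_k}\max_{l<j}\ell_i^l(y_i(x))\le0,\qquad k=1,\dots,p. \tag{10}$$

This is again a linear program. If it is inconsistent then so is R, and the method stops.

Formula (4) of this section is cited elsewhere as (2.4), and so on. The positive part of $u$ is written $u_+$.

## 3. An inequality for vectors in a subspace.

Throughout Sections 3 and 4 let $h(r)=\min(r^2,1)$. The next lemma is what replaces $n$ by $m$ for geometric programs. Estimates of this kind are known in the theory of sampling as bounds on total sensitivity [15], [16]. A direct proof is given.

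**Lemma 1.** *Let $w_i\ge0$. Suppose that finitely many vectors $r^j$ lie in a subspace of $\mathbb R^n$ of dimension $d$ and satisfy $\sum_iw_ih(r_i^j)\le\sigma$. Put $\rho_i=\max_j|r_i^j|$. Then*

$$\sum_iw_ih(\rho_i)\le d\sigma. \tag{1}$$

*Proof.* Discard the coordinates with $w_i\rho_i=0$. Assign each remaining $i$ to one index $j$ for which $|r_i^j|=\rho_i$, and let $E_j$ be the set assigned to $j$. Retain only those $j$ for which $E_j$ is not empty. Put

$$\mu_j=\sum_{i\in E_j}w_ih(\rho_i),\qquad
B_{jl}=\sqrt{\frac{\mu_l}{\mu_j}}\;\sum_{i\in E_j}w_ih(\rho_i)\frac{r_i^l}{r_i^j}. \tag{2}$$

The matrix $B$ has rank at most $d$. Its trace $\mu=\sum\mu_j$ is the left side of (1).

If $|r|\le\rho$ then $h(\rho)(r/\rho)^2\le h(r)$. Hence Cauchy's inequality gives

$$B_{jl}^2\le\mu_l\sum_{i\in E_j}w_ih(r_i^l).$$

Summing over $j$ and then over $l$ gives $\sum B_{jl}^2\le\mu\sigma$. The squared trace of a matrix is at most its rank times the sum of its squared entries. Thus $\mu^2\le d\mu\sigma$, which proves (1). ∎

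## 4. Geometric programs.

The following lemma limits the number of rounds in which a weighted sum of the terms can be badly underestimated.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $0<\varepsilon\le1/4$ and $K\ge\log_2(8n/\varepsilon)$. For $j=1,\dots,N$ let $(x^j,z^j)$ satisfy $y_i^j\le1$ and (2.4), where $S_i$ contains the set (2.6) and all $y_i^l$ with $l<j$. Let $y_i^*=y_i(x^*)$ for some point $x^*$. Suppose that $0\le\kappa_i\le2$, that $\sum\kappa_ie^{y_i^*}\le2$, and that for every $j$*

$$\sum_i\kappa_i\big[T_{y_i^*}(y_i^j)-z_i^j\big]\ge0, \tag{1}$$

$$\sum_i\kappa_i\big[e^{y_i^j}-z_i^j\big]\ge\varepsilon. \tag{2}$$

*Then $N<C_1m\log(1/\varepsilon)$.*

*Proof.* Put $q_i=e^{y_i^*}$, $w_i=\kappa_iq_i$ and $r_i^j=y_i^j-y_i^*$. The vectors $r^j$ lie in a subspace of dimension at most $m+1$.

Let $D(r)=e^r-1-r$. The ratio $D(r)/r^2$ increases with $r$, and $D(r)\ge1/e$ for $r\le-1$. Consequently $h\le3D$ everywhere, and $D(r)\ge r^2/4$ for $r\ge-2$.

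Define the gain of term $i$ in round $j$, and the size of round $j$, by

$$\Gamma_i^j=\tfrac12\big(1+r_i^j+e^{r_i^j}\big)-\frac{z_i^j}{q_i},\qquad
\sigma_j=\max\Big(\varepsilon,\ \tfrac13\sum_iw_ih(r_i^j)\Big). \tag{3}$$

Then $\varepsilon\le\sigma_j\le1$. The sum $\sum_iw_i\Gamma_i^j$ is the mean of the left sides of (1) and (2). It is also the left side of (1) plus $\frac12\sum_iw_iD(r_i^j)$. Hence it is at least $\sigma_j/2$.

Three kinds of terms contribute little to this sum. Indices are omitted for the moment.

(a) If $e^y<2^{-K}$ then $w\Gamma\le\kappa e^y$. Such terms contribute at most $\varepsilon/4$ in all.

(b) If $r<-2$ then $1+r+e^r<0$, so $\Gamma<0$.

(c) If $r>2$ and $e^y\ge2^{-K}$, then some $s$ in (2.6) satisfies $0\le y-s\le1$. Hence $z\ge(2/e)e^y$. Since $1+r\le3e^{-2}e^r$ and $(1+3e^{-2})/2<2/e$, again $\Gamma<0$.

It follows that

$$\sum_{i:\,|r_i^j|\le2}w_i(\Gamma_i^j)_+\ge\sigma_j/4. \tag{4}$$

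Divide the rounds into classes by the condition $\sigma/2<\sigma_j\le\sigma$, where $\sigma$ is a power of $1/2$. There are at most $1+\log_2(1/\varepsilon)$ classes. Fix a class $J$ and a term $i$, and put $\rho_i=\max_{j\in J}|r_i^j|$.

Consider a round $j\in J$, other than the first, in which $r=r_i^j$ satisfies $|r|\le2$. Let $s$ be the nearest to $r$ of the numbers $r_i^l$ with $l\in J$ and $l<j$. Put $d=\min(1,|r-s|)$. Then $d\le d_0$, where $d_0=\min(1,2\rho_i)$.

If $d<1$, the inequality $z/q\ge T_s(r)$ and Taylor's theorem give $e^r-z/q\le e^3d^2/2$. If $d=1$ then $e^r-z/q\le e^2$. In either case

$$\Gamma=e^r-z/q-\tfrac12D(r)\le11d^2-r^2/8. \tag{5}$$

A positive gain therefore requires $|r|<10d$.

Now take those rounds of this kind which have positive gain and $\delta/2<d\le\delta$. Their values $r$ lie in $(-10\delta,10\delta)$ and are more than $\delta/2$ apart. Thus there are at most 40 of them, and each has gain at most $11\delta^2$. Let $\delta$ run through $d_0,d_0/2,d_0/4,\dots$. The positive gains so counted for term $i$ have sum at most

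$$440\cdot\tfrac43\,d_0^2\le2400\,h(\rho_i). \tag{6}$$

Sum (4) over all rounds of $J$ but the first. Then (6) and Lemma 1 give

$$(|J|-1)\,\sigma/8\le2400\sum_iw_ih(\rho_i)\le7200\,(m+1)\,\sigma.$$

Each class thus has at most $1+57600(m+1)$ rounds, and the lemma follows. ∎

**Theorem 1.** *Let $0<\varepsilon\le1/4$. Suppose that the termwise method of depth $K\ge\log_2(8n/\varepsilon)$ completes $N\ge C_1m\log(1/\varepsilon)$ rounds on program A. Then some convex combination $\bar x$ of $x^1,\dots,x^N$ satisfies $G_k(\bar x)\le1+\varepsilon$ for $k=0,\dots,p$. Moreover*

$$M_{A^\theta}\le\exp(x_0^N)\le M_A,\qquad\theta=1/(1+\varepsilon). \tag{7}$$

*Proof.* Let $x^*$ minimize $\max_kG_k$ on the convex hull of the iterates. Suppose that the minimum $v$ exceeds $1+\varepsilon$.

By the condition for a minimum there are $\lambda_k\ge0$, with sum one and vanishing unless $G_k(x^*)=v$, such that the tangent plane of $\sum\lambda_kG_k$ at $x^*$ is at least $v$ on the hull. Put $\kappa_i=\lambda_k$ for $i\in I_k$. Then, by (2.5),

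$$\sum_i\kappa_iT_{y_i^*}(y_i^j)\ge v>1+\varepsilon\ge\sum_i\kappa_iz_i^j+\varepsilon.$$

This gives (1), and by (2.3) it gives (2).

The tangent at $0$ shows that $y_i^j\le z_i^j-1\le0$. As in case (c) above, $e^{y_i^1}\le(e/2)z_i^1+2^{-K}$. Therefore

$$\sum_i\kappa_ie^{y_i^*}=v\le\max_kG_k(x^1)\le e/2+\varepsilon/8<2.$$

Lemma 2 now contradicts the choice of $N$. Hence $\bar x=x^*$ has the stated property.

By (2.7), $\bar x_0\le x_0^N$. The corresponding point $t$ satisfies the constraints of $A^\theta$ and has $\theta g_0(t)\le\exp(x_0^N)$. Together with (2.7) this proves (7). ∎

If A is consistent, the two ends of (7) come together as $\varepsilon\to0$. This is Duffin's theorem on the absence of a duality gap [1, Theorem 5].

A second run of the method produces an explicit point. Put $\eta=\varepsilon/(p+1)$.

**Linear Program $A'_S$.** With $x_0$ fixed at the value $x_0^N$ of Theorem 1, minimize $v+\eta\sum_iz_i$ subject to (2.4) and to $\sum_{i\in I_k}z_i\le v$ for $k=0,\dots,p$.

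**Theorem 2.** *Under the hypotheses of Theorem 1, run the termwise method with $A'_S$ in place of $A_S$ and with depth at least $\log_2(8n/(\varepsilon\eta))$. Then one of the first $\lceil C_1m\log(1/(\varepsilon\eta))\rceil$ iterates gives a point $t$ such that*

$$g_0(t)\le(1+4\varepsilon)\exp(x_0^N),\qquad g_k(t)\le1+4\varepsilon,\quad k=1,\dots,p. \tag{8}$$

*Proof.* Put $\Phi=\max_kG_k+\eta\sum_kG_k$. Raise the first coordinate of $\bar x$ to $x_0^N$. This increases no $G_k$, so $\Phi(\bar x)\le(1+\varepsilon)^2<2$.

Every program $A'_S$ is consistent and has a nonnegative objective. Thus it has an optimal solution, which in this proof is denoted by $(x^j,z^j,v^j)$. By (2.3) its value is at most $\Phi(x)$ for every $x$ with the fixed first coordinate. In particular $v^j\le(1+\varepsilon)^2$, and so $y_i^j\le1$.

Let $x^*$ minimize $\Phi$ on the convex hull of $\bar x$ and these iterates. The condition for a minimum gives multipliers $\lambda_k$ as before. With $\kappa_i=\lambda_k+\eta$ for $i\in I_k$, one has $\sum\kappa_ie^{y_i^*}=\Phi(x^*)<2$ and

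$$\sum_i\kappa_iT_{y_i^*}(y_i^j)\ge\Phi(x^*)\ge v^j+\eta\sum_iz_i^j\ge\sum_i\kappa_iz_i^j.$$

Thus (1) holds in every round. Lemma 2, with $\varepsilon\eta$ in place of $\varepsilon$, shows that in some round the left side of (2) is less than $\varepsilon\eta$.

At an optimal solution each $z_i$ equals the largest of its lower bounds, so $z_i^j\le e^{y_i^j}$. Since $\kappa_i\ge\eta$, that round has $\sum_i(e^{y_i^j}-z_i^j)<\varepsilon$. Hence $G_k(x^j)\le v^j+\varepsilon\le1+4\varepsilon$ for every $k$, which is (8). ∎

## 5. Points between parallel hyperplanes.

The preceding argument depends on the curvature of the exponential. A general convex term may have a flat bottom between two walls of very unequal steepness. This section supplies the tool for that situation.

The first lemma is an approximate form of the familiar argument with dissociated sets in additive combinatorics [17]. Distances are measured in the maximum norm.

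**Lemma 3.** *Let $v^1,\dots,v^M\in[-1,1]^d$ and $0<\tau\le1$. There is a set $B$ of at most $d\log_2(3M/\tau)$ indices with the following property. Each $v^l$ with $l\notin B$ is within $\tau$ of a combination of the vectors $v^j$, $j\in B$, $j<l$, with coefficients in $\{-1,0,1\}$.*

*Proof.* Examine the indices in order, and put $l$ into $B$ whenever no such combination exists.

Two different subsets of $B$ have sums more than $\tau$ apart. This is seen by considering the last index at which they differ. All the sums lie in $[-M,M]^d$, which is covered by at most $(3M/\tau)^d$ cubes of side $\tau$. Hence $2^{|B|}\le(3M/\tau)^d$. ∎

In the next lemma each point lies strictly between two parallel hyperplanes which nearly contain all its predecessors. The error at each hyperplane is measured relative to the distance of the new point from that hyperplane.

**Lemma 4.** *Let $x^1,\dots,x^M\in\mathbb R^m$ and $0<\gamma\le1$. Suppose that for each $l$ there are an affine function $f$ and numbers $a,b\in[\gamma,1]$, all depending on $l$, such that:*

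*(i) $f(x^l)=0$, and $|f(x^j)|\le1$ for all $j$;*

*(ii) for each $j<l$ the value $f(x^j)$ is either $-a(1+\vartheta_j)$ or $b(1+\vartheta_j)$, where $\vartheta_j\ge0$ and $\sum_{j<l}\vartheta_j\le1/8$.*

*Then*

$$M\le2(m+1)^2\Lambda^2,\qquad\Lambda=\log_2(24M^3/\gamma). \tag{1}$$

*Proof.* The vectors $(1,x^j)$ span a space of dimension $d\le\min(m+1,M)$. Choose from among them a basis of largest volume. By Cramer's rule the coordinate vector $v^j$ of $(1,x^j)$ lies in $[-1,1]^d$. An affine function of $x^j$ is a linear function of $v^j$, and its coefficients are its values at the basis points.

Put $\tau=\gamma/(8M^2)$ and apply Lemma 3 to the $v^j$. This gives a set $B$ with $|B|\le d\Lambda$, and vectors $\omega^j\in\{-1,0,1\}^B$ such that

$$\Big\|v^j-\sum_{e\in B}\omega_e^jv^e\Big\|\le\tau. \tag{2}$$

For $j\in B$ take $\omega^j$ to be the $j$th unit vector. For $j\notin B$ it is supported on indices less than $j$.

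Apply Lemma 3 again, with the same $\tau$, to the tensor products $\omega^j\otimes v^j\in[-1,1]^{d|B|}$. This gives a set $B'$ with $|B'|\le d^2\Lambda^2$. It suffices to prove that every index lies in $B\cup B'$.

Suppose that $l$ lies in neither set, and take its $f$, $a$ and $b$. After a change of the sign of $f$ it may be supposed that $a\le b$. For $j<l$ put $\chi_j=1$ if $f(x^j)<0$, and $\chi_j=0$ otherwise. Put $\chi_l=1$. Define $\pi\in\{0,1\}^B$ by $\pi_e=\chi_e$ for $e<l$ and $\pi_e=0$ otherwise. It will be shown that

$$\chi_j=\pi\cdot\omega^j\qquad\text{for all }j\le l. \tag{3}$$

Let $P=(b-f)/(a+b)$. At all the points $|P|\le1/\gamma$. For $j<l$, condition (ii) gives $|P(x^j)-\chi_j|\le\vartheta_j$. For $j\le l$ the vector $\omega^j$ is supported on indices less than $l$. Hence (2) gives

$$|P(x^j)-\pi\cdot\omega^j|\le d\tau/\gamma+\sum_{e<l}\vartheta_e\le\tfrac14 .$$

But $\pi\cdot\omega^j$ is an integer. For $j<l$ it is within $3/8$ of $\chi_j$, so it equals $\chi_j$. For $j=l$ it is within $1/4$ of $b/(a+b)\in[1/2,1)$, so it equals 1. This proves (3).

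Now let $Q=1+f/a$. At all the points $|Q|\le2/\gamma$. By (3), the product $\chi_jQ(x^j)$ is, for $j\le l$, a fixed linear function of $\omega^j\otimes v^j$. Its coefficients have modulus at most $2/\gamma$. The product equals 1 for $j=l$, and it has modulus at most $\vartheta_j$ for $j<l$. Since $l\notin B'$, it follows that

$$1\le\sum_{j<l}\vartheta_j+\frac{2d|B|\tau}{\gamma}\le\frac18+\frac14 .$$

This contradiction completes the proof. ∎

It is essential that (3) be exact. The function $Q$ may be very large on the far hyperplane, and it would magnify any error left in $\chi_j$.

## 6. Ridge programs.

One more lemma is needed, and it concerns a single term. It is a variant of Radzik's observation on Newton's method [18], that each step changes either the value or the slope by a fixed factor.

**Lemma 5.** *Let $D$ be convex on an interval of length $\Delta>0$, with $0\le D\le V$. Let $\ell_1,\dots,\ell_N$ be supporting lines at $y_1,\dots,y_N$, with slopes of modulus at most $V/\Delta$. Let $0<\eta\le V$. Call $j$ exceptional if*

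$$\ell_l(y_j)\le\tfrac12D(y_j)-\eta\qquad\text{for all }l<j. \tag{1}$$

*Then at most $10\log_2(2V/\eta)$ indices are exceptional.*

*Proof.* Write $D_j=D(y_j)$, and let $s_j$ be the slope of $\ell_j$. By (1), different exceptional indices have different points. List those with $s_j\ge0$ in increasing order of $y_j$. Along this list neither $D_j$ nor $s_j$ decreases.

Let $a,b$ be neighbors in the list, with $u=y_b-y_a>0$. If $a<b$ then (1) gives $D_a\le D_b/2-\eta$, and hence

$$D_b+\eta\ge2(D_a+\eta). \tag{2}$$

Suppose that (2) fails. Then $b<a$, and (1) gives

$$s_bu\ge(D_b-D_a)+\tfrac12D_a+\eta .$$

The failure of (2) means that $D_b-D_a<D_a+\eta$. Also $s_au\le D_b-D_a$ by convexity. It follows that

$$s_b\ge\tfrac32s_a\qquad\text{and}\qquad s_b\ge\eta/\Delta. \tag{3}$$

Relation (2) can hold at most $\log_2(2V/\eta)$ times, and (3) at most $1+\log_{3/2}(V/\eta)$ times. The list therefore has at most $5\log_2(2V/\eta)$ members. Negative slopes are treated by reflection. ∎

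**Theorem 3.** *There is an absolute constant $C_2$ with the following property. Let $0<\varepsilon\le W$, and suppose that the termwise method completes*

$$N\ge C_2\,m^2\log^4(2mW/\varepsilon) \tag{4}$$

*rounds on program R. Then some convex combination $\bar x$ of $x^1,\dots,x^N$ satisfies $F_k(\bar x)\le\varepsilon$ for all $k$. It has $f_0(\bar x)\le f_0(x^N)$, and $f_0(x^N)$ does not exceed the infimum of R. Such a point is found by solving one more linear program.*

*Proof.* The linear programs are successively tighter relaxations of R, which gives the statement about $f_0$. Suppose that no point $\bar x$ exists. It will be shown in four steps that (4) fails if $C_2$ is large. It may be assumed that $N\ge2$.

*Step 1. Subtraction of a dual solution.* Let $x^*$ minimize $\max_kF_k$ on the convex hull of the iterates. The condition for a minimum gives $\lambda_k\ge0$ with sum one, and supporting lines $\ell_i^*$ of $\varphi_i$ at $y_i(x^*)$, such that

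$$\sum_k\lambda_k\sum_{i\in I_k}\ell_i^*(y_i^j)>\varepsilon\qquad\text{for all }j. \tag{5}$$

For $i\in I_k$ put $D_i=\lambda_k(\varphi_i-\ell_i^*)$ and $V_i=2\lambda_kL_i\Delta_i$. Then $\sum V_i\le2W$. On $y_i(X)$ one has $0\le D_i\le V_i$. The line $\lambda_k(\ell_i^l-\ell_i^*)$ supports $D_i$ at $y_i^l$, and it will be called the line of round $l$.

For $j\ge2$ let $\mu_{ij}$ be the largest value at $y_i^j$ of the lines of the earlier rounds. Terms with $V_i=0$ have $\mu_{ij}=0$ and are discarded. For the others the lines have slopes of modulus at most $V_i/\Delta_i$, and so $\mu_{ij}\ge-V_i$. By (2.10) and (5),

$$\sum_i\mu_{ij}\le-\varepsilon,\qquad j=2,\dots,N. \tag{6}$$

Put $\gamma=\varepsilon/(4W)$, and define

$$E_j=\{i:\mu_{ij}\le-\gamma V_i\},\qquad U_j=\sum_{i\in E_j}|\mu_{ij}|.$$

The negative $\mu_{ij}$ with $i\notin E_j$ have total modulus at most $\varepsilon/2$. Hence

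$$\frac\varepsilon2+\sum_i(\mu_{ij})_+\le U_j\le2W. \tag{7}$$

Consequently there are a number $U>0$ and a set $J\subset\{2,\dots,N\}$ such that

$$U\le U_j<2U\quad\text{for }j\in J,\qquad|J|\ge\frac{N-1}{1+\log_2(1/\gamma)}. \tag{8}$$

*Step 2. Choice of one term for each round.* Apply Lemma 5 to $D_i$ with $\eta=\gamma V_i/N$. Each term has at most $H=10\log_2(2N/\gamma)$ exceptional rounds. If $i\in E_j$ then $j$ is exceptional for $i$, so each $i$ belongs to at most $H$ of the sets $E_j$. If $j$ is not exceptional for $i$ then

$$D_i(y_i^j)\le2(\mu_{ij})_++2\gamma V_i/N. \tag{9}$$

Put $Y_i=\sum_{j\in J}(\mu_{ij})_+$. By (7) and (8), $\sum_iY_i\le2U|J|$. For each $l\in J$ choose the term $i(l)\in E_l$ which minimizes $Y_i/|\mu_{il}|$. The minimum is at most $U^{-1}\sum_{i\in E_l}Y_i$. Therefore

$$\sum_{l\in J}\frac{Y_{i(l)}}{|\mu_{i(l)l}|}\le\frac HU\sum_iY_i\le2H|J|. \tag{10}$$

For $l,j\in J$, and with $i=i(l)$, define

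$$\delta_{lj}=\min\big(1,\ D_i(y_i^j)/|\mu_{il}|\big).$$

Use the bound 1 for the exceptional $j$, and use (9) for the others. Since $|\mu_{il}|\ge\gamma V_i$, the sum over $j$ is at most $H+2+2Y_i/|\mu_{il}|$. Then (10) gives

$$\sum_{l,j\in J}\delta_{lj}\le7H|J|. \tag{11}$$

*Step 3. Thinning of the rounds.* Keep each member of $J$ independently with probability $q=1/(112H)$. By (11), the sum of $\delta_{lj}$ over kept pairs with $j<l$ has expectation at most $q|J|/16$.

Delete every kept $l$ for which the sum over the kept $j<l$ exceeds $1/8$. The expected number deleted is at most $q|J|/2$. Hence there is a set $J'\subset J$ such that

$$|J'|\ge\frac{|J|}{224H},\qquad\sum_{j\in J',\,j<l}\delta_{lj}\le\frac18\quad\text{for all }l\in J'. \tag{12}$$

In these sums $\delta_{lj}=D_i(y_i^j)/|\mu_{il}|$, because each summand is less than 1.

*Step 4. The two hyperplanes.* It will now be shown that the points $x^j$, $j\in J'$, satisfy the hypotheses of Lemma 4. Fix $l\in J'$, let $i=i(l)$, and put

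$$f(x)=\big(y_i(x)-y_i^l\big)/\Delta_i .$$

Condition (i) is clear. Divide $D_i$ and its lines by $|\mu_{il}|$, and regard them as functions of $f$. The line of each earlier round $j\in J'$ then has the value $\delta_{lj}\ge0$ at $f(x^j)$, a value at most $-1$ at $0$, and a slope of modulus at most $1/\gamma$. In particular $|f(x^j)|\ge\gamma$.

Let $b$ be the least positive value of $f$ at these earlier points. The line at that point is nonnegative at $b$ and has slope at least $1/b$. It lies below the convex function. Hence an earlier point with $f(x^j)=b(1+\vartheta_j)$ has $\vartheta_j\le\delta_{lj}$.

The negative values are treated in the same way and define $a$. If a side contains no earlier point, its number $a$ or $b$ is taken to be 1. Condition (ii) now follows from (12).

Lemma 4, together with (8) and (12), gives

$$N\le C\,m^2\log^4(N/\gamma) \tag{13}$$

with an absolute constant $C$. Put $Z=2mW/\varepsilon$, so that $Z\ge2$ and $1/\gamma\le Z^2$. If $N\ge Z^4$ then (13) gives $\sqrt N\le16C\log^4N$, and $N$ is bounded by an absolute constant. If $N<Z^4$ then $\log(N/\gamma)\le6\log Z$. In both cases (4) fails for a sufficiently large $C_2$. This proves that $\bar x$ exists.

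It remains to find such a point. Let $\hat\varphi_i$ be obtained from $\varphi_i$ by replacing its graph with the chord between each two neighboring numbers among $y_i^1,\dots,y_i^N$. Then $\hat\varphi_i$ is convex, has Lipschitz constant $L_i$, and is nowhere less than $\varphi_i$. Every recorded line supports it at the same point.

The given run is therefore also a run for the program with terms $\hat\varphi_i$. By what has been proved, the hull of the iterates contains a point at which all the corresponding sums $\hat F_k$ are at most $\varepsilon$. On the hull these sums are piecewise linear, so minimizing $\max_k\hat F_k$ there is a linear program. Since $F_k\le\hat F_k$, any solution of it serves as $\bar x$. ∎

## 7. The question of sharpness.

Theorems 1 and 3 hold for every choice among optimal solutions. The runs constructed in this section make unfavorable choices. Nothing is asserted about a particular rule for breaking ties.

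**Theorem 4a.** *Let $m\ge2$, $0<\varepsilon\le(36m)^{-4}$ and $\theta=1/(1+\varepsilon)$. There is a consistent geometric program in $m$ variables which has, for every depth $K\ge1$, a run of $N\ge\frac14(m-1)\log_3(1/\varepsilon)$ rounds with $\exp(x_0^N)<M_{A^\theta}$.*

*Proof.* Put $d=m-1$ and $\delta=4d\sqrt\varepsilon$. Minimize $t_m$ subject to

$$\frac{t_a+t_a^{-1}}{2t_m}\le1\quad(a=1,\dots,d),\qquad\frac{e^\delta}{t_1\cdots t_d}\le1. \tag{1}$$

At a feasible point of $A^\theta$ some $\log t_a$ is at least $(\delta-\varepsilon)/d\ge3\sqrt\varepsilon$. Hence $M_{A^\theta}\ge\theta^2\cosh(3\sqrt\varepsilon)>1$.

The tangents at $0$ and $-\log2$ force $x_0\ge\log t_m\ge0$ in every linear program. Thus every feasible solution with $x_0=0$ is optimal.

For each $a$ in turn, and for $\nu=2,3,\dots,\lfloor\log_3(1/\delta)\rfloor$ in turn, take the point with $\log t_a=3^{-\nu}$ and with all other coordinates of $x$ zero. Put $z_i=1$ for the objective and for the last constraint. This is allowed because their $y_i$ are not positive. Every other term has $y_i=r-\log2$, where $r$ is $0$ or $\pm3^{-\nu}$. For these put $z_i=(1+r)/2$. Then (2.5) holds.

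A tangent at $s-\log2$ requires that $T_s(r)\le T_0(r)$. For $s\ne0$ these two lines cross at $s/(1-e^{-s})-1$. This number has the sign of $s$, and its modulus is at least $\min(|s|,1)/3$. The requirement therefore holds whenever $|r|\le\min(|s|,1)/3$.

When $r\ne0$, the nonzero values of $s$ present are multiples of $\log2$ and numbers $\pm3^{-\nu'}$ with $\nu'<\nu$. Hence each point is feasible in its round. Finally $1/\delta\ge9\varepsilon^{-1/4}$, so there are at least $\frac14d\log_3(1/\varepsilon)$ points. ∎

**Theorem 4b.** *For every $d\ge2$ there is a consistent ridge program in $m=2d+1$ variables, with one constraint and with $W\le6d^3$, which has a run of $d^2$ rounds such that every convex combination of the iterates violates the constraint by at least $3/8$.*

*Proof.* Let $X$ consist of the points $(u,v,\zeta)$, where $u$ and $v$ are probability vectors in $\mathbb R^d$ and $|\zeta|\le1/2$. Put $\alpha=1/(4d)$ and

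$$\varphi(y)=\max\Big(-\frac y\alpha,\ -\frac1{8d^2},\ y-1\Big).$$

Minimize $\zeta$ subject to

$$F=\sum_{a,b=1}^d\varphi(1-u_a+\alpha v_b)-\zeta\le0. \tag{2}$$

Here $W=d^2(4d+1)+1\le6d^3$. Let $e_a$ denote a unit vector. The point $(e_1,e_1,1/2)$ is feasible.

Take as iterates the $d^2$ points $(e_a,e_b,-1/2)$ in any order. The term $(a,b)$ has argument $\alpha$ at its own point. At every other iterate its argument is $0$, $1$ or $1+\alpha$. Before its own round, therefore, only the lines $-y/\alpha$ and $y-1$ can have been recorded for it.

In its own round this term contributes at most $\alpha-1$ to (2.10). Of the other terms of the double sum, $d-1$ have the true value $\alpha$ and the rest have the true value $0$. The left side of (2.10) is thus at most $d\alpha-1+1/2<0$.

Each point is consequently feasible in its round, and it is optimal because $\zeta=-1/2$. On the hull of the iterates $F\ge-1/8+1/2$. ∎

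With $\varepsilon=1/4$ this shows that the factor $m^2$ in Theorem 3 cannot be replaced by a lower power of $m$, whatever fixed power of the logarithm is allowed. The best power of the logarithm is not determined here.

Two examples show that the structure assumed in this paper is needed. Both follow the idea of the classical example in [5].

First, the terms must be kept apart. Minimize $t_m$, where $m=d+1$, subject to

$$\frac1{2d\,t_m}\sum_{a=1}^d(t_a+t_a^{-1})\le1,\qquad e^{-1/8}/t_m\le1. \tag{3}$$

The minimum is 1. Let $\xi=(\log t_1,\dots,\log t_d)$. Condensing the whole posynomial at a sign vector $\xi=\sigma$ gives

$$\log\cosh1+(\sigma\cdot\xi/d-1)\tanh1\le\log t_m .$$

The left side is less than $-1/8$ whenever $\sigma\cdot\xi\le d/4$. By Hoeffding's inequality and a greedy choice, there are at least $e^{d/32}$ sign vectors whose mutual inner products are at most $d/4$. Condensation of whole posynomials can visit all of them while its value stays at $e^{-1/8}$.

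Second, each term must depend on a single affine form. Let $\varepsilon\le1/4$, and let $|y|$ denote Euclidean length. Minimize $\zeta\in[-2\varepsilon,1]$ subject to $(|y|-1)_+\le\zeta$, where $y\in[-2,2]^2$. Take $\lfloor\varepsilon^{-1/2}\rfloor$ equally spaced points on the circle $|y|=1+\varepsilon$, each with $\zeta=-2\varepsilon$.

The tangent plane at one of these points has, at any other, a value at most $(1+\varepsilon)(1-8\varepsilon)-1<-2\varepsilon$. The points therefore form a run, and every convex combination of them violates the constraint by at least $2\varepsilon$. Thus no bound polynomial in $\log(1/\varepsilon)$ holds for all runs once a term may depend on two affine forms.
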